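\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\Q}{\mathrm Q}
\newcommand{\R}{\mathbb R}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\su}[1]{\langle #1\rangle}
\renewcommand{\hat}{\widehat}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}

\begin{document}

\title{\Large\bf Design-Free Finite Sample Accuracy of the Wild Bootstrap\\ for Multiplicative Hazards Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Inference in Cox models is usually justified by assuming that the risk sets grow and stabilize. We show that the regression coefficients need no such assumption. Consider a multi-state Cox model with independent subjects and arbitrary baseline hazards, strata, censoring and truncation. If the score equation is wild bootstrapped with exponential weights, the level $\alpha$ percentile limit errs with probability $\alpha\{1+O(\sqrt{\log(1/\alpha)/m})\}$, down to exponentially small levels. Here $m$ is the Fisher information in units of the covariate range. The constants depend only on the number of covariates and the maximal number of events per subject. The order is optimal, and no other weight law with a moment generating function attains it. A small data-dependent change of level guarantees coverage in every finite sample. We obtain the same accuracy for the partial likelihood ratio, and optimal Berry--Esseen bounds for the Wald, score and log-rank statistics.
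\end{abstract}

\section{Introduction}

The wild bootstrap of Lin, Wei and Ying (1993) attaches a random multiplier to each observed event and leaves the risk sets as they are. It is now available for general multipliers (Beyersmann et al., 2013) and for most counting process statistics (Dietrich et al., 2025). For the Cox (1972) model, Dobler, Pauly and Scheike (2019) proposed to put the multipliers into the score equations and to solve these again. They proved consistency, and their simulations did not single out a multiplier law. They left for future work bootstrap tests for the parameters of multi-state models that behave properly in finite samples.

This theory rests on conditions like those of Andersen and Gill (1982), under which the normalized risk set sums converge and the risk sets are of order $n$. Such conditions describe a sequence of studies and give no error bound for the study at hand. In their usual form they also exclude rare exposures, small strata and states that are initially empty. The matter is practical: the log-rank test can be far from its level when the groups are unbalanced (Latta, 1981), especially at genome-wide levels (Bi et al., 2020).

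We consider the model in which subject $i$ has events of type $h$ with intensity
\begin{equation}\label{eq:cox}
\lambda_{ih}(t)=Y_{ih}(t)\lambda_{h0}(t)\exp(X_{ih}'(t)\beta_0).
\end{equation}
A type is a transition, a stratum, or both. Our main result is that a single number, the information $m$ defined in \eqref{eq:m}, controls the relative error of the score equation bootstrap in every design. Independence of the subjects replaces all stability conditions. As a consequence, there are non-randomized confidence limits for a log hazard ratio that are valid for every sample size, baseline hazard, censoring pattern and value of the other coefficients, and that become exact as $m$ grows.\\

\noindent{\bf What is known?} Higher order expansions for the Cox model treat a fixed regular design as $n\to\infty$ (Gu, 1992; Pierce and Bellio, 2015). General martingale bounds require the quadratic variation to be close to a constant (Fan et al., 2019), and even then a logarithmic factor cannot be avoided (Bolthausen, 1982). Permutation log-rank tests are exact under equal censoring, but only approximate otherwise (Wang et al., 2010). Anytime-valid log-rank tests hold their level in finite samples at the price of larger critical values (ter Schure et al., 2024). For means of i.i.d.\ data, the bootstrap has small relative error for $\log(1/\alpha)$ of order $n^{1/3}$ (Robinson and Skovgaard, 1998) or $o(n^{1/2})$ (Liu and Shao, 2014). Also for means, Gaffke's variant of the Bayesian bootstrap is both valid in finite samples and efficient; see Ming et al.\ (2026). We know of no earlier bound of optimal order for the Cox model, or even for the log-rank test, that is uniform over designs.

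Several ideas below are borrowed. Exponential weights are those of Rubin (1981). Their large deviations are described by the divergence that underlies empirical likelihood (Ganesh and O'Connell, 2000; Kitamura, 2001), whose martingale form is the dual likelihood of Mykland (1995). The good tail behaviour of likelihood roots is discussed by Mykland (1999). We also use Cram\'er's change of measure, Stein's method (Chen et al., 2011), Herbst's argument (Boucheron et al., 2013), and the idea of bounding an entropy through a change of dynamics (Lehec, 2013). The new ingredient is Lemma~\ref{lem:delete}, which bounds the effect of deleting one subject on the whole future of the study.

Section~\ref{sec:model} introduces the model and treats the classical test statistics. Section~\ref{sec:boot} contains the bootstrap theorems, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

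\section{Finite sample properties in the Cox model}\label{sec:model}

There are finitely many subjects and types, observed on $[0,\tau]$. We call $k=(i,h)$ a \emph{channel} and write $k\in i$ if it belongs to subject $i$. The counting processes of the channels have no common jumps and have the intensities \eqref{eq:cox} in the filtration that they generate. Here $Y_k\in\{0,1\}$ and $X_k\in\R^p$.

\begin{cond}\label{cond}\
\begin{itemize}
\item[(a)] For $k\in i$, $Y_k(t)$ and $X_k(t)$ are measurable functions of $t$ and of the events of subject $i$ before $t$.
\item[(b)] No subject can have more than $K$ events.
\item[(c)] The covariates are bounded and the baseline hazards are integrable.
\end{itemize}
\end{cond}

The functions in (a) may differ arbitrarily between subjects. Independent entry and censoring times and external covariates are covered by conditioning on them. The bounds in (c) enter none of our constants. For survival data, $K=1$.

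With sums over the channels $l$ of the same type as $k$, let
\[
\pi_k(t,\beta)=\frac{Y_k\exp(X_k'\beta)}{\sum_l Y_l\exp(X_l'\beta)},\qquad
\xi_k(t,\beta)=X_k-\sum_l\pi_lX_l,\qquad V_k(t,\beta)=\sum_l\pi_l\xi_l\xi_l'.
\]
A subscript $e$ means evaluation at the channel and time of an observed event $e$. The partial likelihood, the score and the observed information are
\[
\PL(\beta)=\prod_e\pi_e(\beta),\qquad U(\beta)=\sum_e\xi_e(\beta),\qquad I(\beta)=\sum_eV_e(\beta).
\]
We say that $\hat\beta$ exists if $\PL$ has a unique maximizer. Put $\I=\E I(\beta_0)$.

Let $\|\cdot\|_X$ be any norm on $\R^p$ such that $|w'(X_k(t)-X_l(t))|\le\|w\|_X$ whenever two channels of the same type can be at risk together. The \emph{effective sample size} is
\begin{equation}\label{eq:m}
m=\min_{w\ne0}\frac{w'\I w}{\|w\|_X^2}.
\end{equation}
For a single binary covariate we may take $m=\I$. In regular designs $m$ is of the order of the number of subjects.

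The parameter of interest is $\theta=v'\beta$ for a fixed $v\ne0$, with true value $\theta_0$. Let $\tilde\beta$ maximize $\PL$ subject to $v'\beta=\theta_0$. The likelihood root and the Wald and score statistics are
\[
r=\operatorname{sign}(v'\hat\beta-\theta_0)\Big(2\log\frac{\PL(\hat\beta)}{\PL(\tilde\beta)}\Big)^{1/2},\quad
r_W=\frac{v'\hat\beta-\theta_0}{(v'I(\hat\beta)^{-1}v)^{1/2}},\quad
r_S=\frac{v'I(\tilde\beta)^{-1}U(\tilde\beta)}{(v'I(\tilde\beta)^{-1}v)^{1/2}}.
\]
They are set to zero if $\hat\beta$ does not exist. We write $\bar\Phi=1-\Phi$ for the standard normal tail.

\begin{thm}\label{thm:root}
There are $c,C>0$, depending only on $p$ and $K$, such that in every model satisfying Condition~\ref{cond} with $m>0$,
\begin{equation}\label{eq:root}
\Big|\frac{\P(r\ge x)}{\bar\Phi(x)}-1\Big|\le C\,\frac{1+x}{\sqrt m},\qquad 0\le x\le c\sqrt m.
\end{equation}
Moreover, the distribution functions of $r$, $r_W$ and $r_S$ differ from $\Phi$ by at most $C/\sqrt m$.
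\end{thm}

The martingale property alone cannot give this result. Suppose that a very long study is stopped, after a burn-in, as soon as the standardized score exceeds a fixed critical value. This is independent censoring in the martingale sense, yet by the law of the iterated logarithm the test rejects with probability close to one. Condition~\ref{cond}(a) excludes such rules.

\section{Wild bootstrap approach and main theorems}\label{sec:boot}

\subsection{Reweighting the score equation}

Give each event an independent standard exponential weight $W_e$, and let $\hat\beta^*$ solve
\begin{equation}\label{eq:boot}
U^*(\beta)=\sum_eW_e\,\xi_e(\beta)=0 .
\end{equation}
This is the bootstrap score equation of Dobler et al.\ (2019), with the centred exponential multipliers $G_e=W_e-1$. The risk sets are not reweighted. Since the weights are positive and each $\log\pi_e$ is concave and nonpositive, $\hat\beta^*$ exists whenever $\hat\beta$ does.

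Let $\P^*$ denote probability given the data. We use the lower percentile limit
\[
q_\alpha=\inf\{\theta:\P^*(v'\hat\beta^*\le\theta)\ge\alpha\},
\]
and put $q_\alpha=-\infty$ if $\alpha\le0$ or if $\hat\beta$ does not exist. Upper limits follow on replacing $v$ by $-v$.

\subsection{Accuracy and guaranteed confidence limits}

\begin{thm}\label{thm:boot}
There are $c,C>0$, depending only on $p$ and $K$, such that in every model satisfying Condition~\ref{cond},
\begin{equation}\label{eq:main}
\Big|\frac{\P(\theta_0<q_\alpha)}{\alpha}-1\Big|\le C\sqrt{\frac{\log(1/\alpha)}{m}},\qquad e^{-cm}\le\alpha\le\tfrac12 .
\end{equation}
\end{thm}

Because the error is relative, Bonferroni intervals for $\exp(o(m))$ parameters are asymptotically valid, even if each parameter comes from a different model and design.

The number $m$ is unknown and may be small. Define $\hat m$ by \eqref{eq:m} with $I(\hat\beta)$ in place of $\I$, and let $\hat m=0$ if $\hat\beta$ does not exist. The next theorem makes no assumption on $m$.

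\begin{thm}\label{thm:exact}
There are $C_*,C>0$, depending only on $p$ and $K$, with the following property. Let $0<\alpha\le\frac12$ and
$\hat\alpha=\alpha\{1-C_*\sqrt{\log(1/\alpha)/\hat m}\}$. In every model satisfying Condition~\ref{cond},
\[
\alpha\Big(1-C\sqrt{\frac{\log(1/\alpha)}{m}}\Big)\ \le\ \P(\theta_0<q_{\hat\alpha})\ \le\ \alpha .
\]
\end{thm}

The upper bound survives averaging over random covariates, entry times and censoring times, whatever their laws.

\subsection{Sharpness and the choice of multipliers}

Consider the following \emph{pair design}. There are $n$ strata, each with two subjects whose covariates are $1$ and $0$. The hazards are so large that, with probability at least $1-e^{-n^2}$, every stratum has an event. Up to that exception, the number $B$ of strata in which the first subject fails first is binomial with success probability $q=e^{\beta_0}/(1+e^{\beta_0})$, and $m\sim nq(1-q)$.

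For $0<B<n$ the limit $q_\alpha$ is an increasing function of $B$, so its error probability is essentially a binomial tail. Successive binomial tails near $\alpha$ differ by a relative amount of order $\sqrt{\log(1/\alpha)/m}$. Hence the order in \eqref{eq:main} cannot be improved, and the same holds for Theorem~\ref{thm:root}.

The pair design also identifies the weights. For $p=v=1$, the event $\theta_0<q_\alpha$ means that $\P^*(U^*(\beta_0)\le0)<\alpha$, provided $\hat\beta$ exists. This test makes sense for weights of any sign.

\begin{prop}\label{prop}
Let the $W_e$ be i.i.d.\ with mean one, variance one and a moment generating function near zero. Suppose that, for some $c$ and $C$, the rejection probability of this test satisfies the bound \eqref{eq:main} in all pair designs. Then the $W_e$ are standard exponential.
\end{prop}

In particular, normal and Poisson multipliers do not have this accuracy.

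\section{Examples}\label{sec:ex}

\emph{The log-rank test.} Let $Y_{(0)}$ and $Y_{(1)}$ be the numbers at risk in two groups with a common hazard $\lambda_0$. Then $r_S$ is the log-rank statistic whenever $\hat\beta$ exists, and
\[
m=\E\int_0^\tau\frac{Y_{(0)}Y_{(1)}}{Y_{(0)}+Y_{(1)}}\,\lambda_0\d t
\]
is the variance of its numerator. The normal approximation errs by at most $C/\sqrt m$ with an absolute constant, for all group sizes and all entry and censoring times. In particular, the statistic is asymptotically normal whenever this variance diverges. If the exposed subjects always form a small part of the risk set, $m$ is about the expected number of their events.

\emph{Illness and death.} Suppose that all subjects start healthy and can fall ill or die, and that the ill can die. Then $K=2$, and the time since the onset of illness is an admissible covariate. The risk set of the ill is empty at time zero, so the usual lower bound on the risk sets fails. Our theorems apply unchanged. They still apply if the study is stratified by family, so that no risk set ever grows.

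\section{Discussion and further research}\label{sec:disc}

A subject influences the score terms of the others in proportion to its own hazard, and it can have only $K$ events. Its total influence is therefore bounded on average in every design. Lemma~\ref{lem:delete} shows that this remains true under the changes of measure needed for tail probabilities.

There are three limitations. First, we have not computed the constants, and those given by our proof would be large. Theorem~\ref{thm:exact} shows that guaranteed coverage costs no more, in order of magnitude, than the discreteness of binomial data, but it does not yet provide a value of $C_*$ for practical use. Second, we have not tracked the dependence on $p$. Third, the results concern the regression parameters. Bands for the cumulative hazard, for which see also Lin et al.\ (2026), are not covered.

\appendix
\section*{Appendix}
\section{Proofs}

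The constants $c$ and $C$ may change from line to line. They, and all $O(\cdot)$ terms, depend only on $p$ and $K$. Lemmas~\ref{lem:marks}--\ref{lem:stein} use only Condition~\ref{cond} and the normalization
\begin{equation}\label{eq:norm}
|X_k-X_l|\le1\ \text{ within each risk set},\qquad \tr\I\le pm,\qquad m\ge1,
\end{equation}
where $|\cdot|$ is the Euclidean norm. We use the likelihood ratio formula for counting processes freely (Andersen et al., 1993, Section II.7).

A \emph{configuration} $\omega$ is a subset of the subjects together with their event histories. We write $\omega-i$ for $\omega$ with subject $i$ deleted, and $\omega+k$ for $\omega$ with an event in channel $k$ added at the current time. The quantities $\lambda_k,\pi_k,\xi_k,V_k$ are functions of $(t,\omega)$, taken at $\beta_0$ unless stated otherwise. Sums run over the channels of $\omega$ with $\lambda_k>0$. A tilde on such a function denotes its value at $\omega-i$. Condition~\ref{cond}(a) says that $\tilde\lambda_k=\lambda_k$ for $k\notin i$. Put
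\[
y_k^2=\tfrac12(|\xi_k|^2+\tr V_k)\le1,\qquad w_i=\sum_{k\in i}\lambda_ky_k,\qquad
A=\int_0^\tau\sum_k\lambda_ky_k^2\d t=\int_0^\tau\sum_k\lambda_k|\xi_k|^2\d t,
\]
so that $\E A=\tr\I$.

A \emph{mark} is a family of functions $\varphi_k(t,\omega)$ for which there is a smallest finite number $\|\varphi\|$ with
\[
|\varphi_k|\le\|\varphi\|\,y_k,\qquad \sum_{k\notin i}\lambda_k|\varphi_k-\tilde\varphi_k|\le\|\varphi\|\,w_i
\qquad\text{for all }t,\omega,k,i.
\]
We write $\su\varphi=\sum_e\varphi_e$, using the configuration just before each event. A mark is \emph{balanced} if $\sum_k\lambda_k(e^{\varphi_k}-1)=0$ identically. In that case $\mathrm d\P_\varphi=e^{\su\varphi}\mathrm d\P$ is the law of the process with intensities $q_k=\lambda_ke^{\varphi_k}$.

For $u\in\R^p$, $\gamma\in\R^{p-1}$ and $b=(0,\gamma)\in\R^p$, we consider a partial likelihood family and a dual likelihood family:
\begin{equation}\label{eq:fam}
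\varphi_k(u,\gamma)=\log\frac{\pi_k(\beta_0+b+u)}{\pi_k(\beta_0+b)}
\qquad\text{and}\qquad
\varphi_k(u,\gamma)=\log\{1+u'\xi_k(\beta_0+b)\}.
\end{equation}

\begin{lemma}\label{lem:marks}
The marks form a Banach space with $\|\varphi\chi\|\le2\|\varphi\|\|\chi\|$, and each coordinate of $\xi$ has norm at most $\sqrt2$. Near the origin, each family in \eqref{eq:fam} is a power series $\sum_\kappa\varphi_\kappa\,(u,\gamma)^\kappa$ with linear part $u'\xi$. For a constant $C_0$, we have $\|\varphi_\kappa\|\le C_0^{|\kappa|}$, and also $|\varphi_\kappa|\le C_0^{|\kappa|}y^2$ if $|\kappa|\ge2$. The marks $\varphi(u,0)$ are balanced.
\end{lemma}

\begin{proof}
Completeness, the product bound and the last claim are immediate. Let $\Pi\varphi$ be the $\pi$-weighted average of $\varphi$ within each type. Fix a type, and let $l$ be the channel of subject $i$ in it, with $\lambda_l=0$ if it is not at risk. Summing within this type,
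\[
\Big(\sum_{k\ne l}\lambda_k\Big)(\Pi\varphi-\widetilde{\Pi\varphi})=\lambda_l(\varphi_l-\Pi\varphi)+\sum_{k\ne l}\lambda_k(\varphi_k-\tilde\varphi_k).
\]
With $X$ in place of $\varphi$, the right side is $\lambda_l\xi_l$, which gives the bound for $\xi$. For a mark, $|\Pi\varphi|\le\|\varphi\|(\tr V)^{1/2}\le\sqrt2\|\varphi\|y$, so the identity gives $\|\Pi\varphi\|\le4\|\varphi\|$.

Since $\Pi\xi=0$, for every small complex $b$,
\[
\log\{\pi(\beta_0+b)/\pi(\beta_0)\}=b'\xi-\log\{1+\Pi(e^{b'\xi}-1-b'\xi)\}.
\]
This is a bounded analytic function with values in the marks. It equals $b'\xi+O(y^2)$, and its gradient is $\xi(\beta_0+b)$. Hence both families are bounded and analytic on a fixed polydisc, where they equal $u'\xi+O(y^2)$. Cauchy's estimates finish the proof.
\end{proof}

\subsection*{Deleting one subject}

Fix a balanced mark $\varphi$ and a pair $\zeta=(\psi,\chi)$ of marks of norm at most one. Let $S_t$ be the sum of $\zeta$ over the events up to time $t$. For $g:\R^2\to\R$ define
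\[
\bar g_t(\omega,s)=\E_\varphi[g(s+S_\tau-S_t)\mid\omega_t=\omega],\qquad
\Delta_k\bar g=\bar g_t(\omega+k,s+\zeta_k)-\bar g_t(\omega,s),
\]
where the process runs with the subjects of $\omega$ only. The backward equation is $\partial_t\bar g+\sum_kq_k\Delta_k\bar g=0$.

Call $F>0$ \emph{$\delta$-flat} if $\log F$ is $\delta$-Lipschitz. Sums of $\delta$-flat functions are $\delta$-flat, and so is $\bar F_t(\omega,\cdot)$. Let $\Q_F$ be the probability proportional to $F(S_\tau)\P_\varphi$, with expectation $\E_F$. Its intensities are $q_k(1+\Delta_k\bar F/\bar F)$. Below, the highest derivatives of $g$ need only exist almost everywhere, as derivatives of locally Lipschitz functions.

\begin{lemma}\label{lem:delete}
There is $\delta_0>0$ such that the following holds if $\|\varphi\|\le\delta_0$ and $F$ is $\delta_0$-flat. The intensities of $\Q_F$ lie in $[\lambda_k/2,2\lambda_k]$. There are functions $a_k(t,\omega,s)\in[y_k,C]$ with
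\begin{equation}\label{eq:hardy}
\E_F\int_0^\tau\sum_k\lambda_ka_k^2\d t\le C\,\E_FA
\end{equation}
and with the following properties.
\begin{itemize}
\item[(a)] If $|\nabla g|\le F$, then $|\Delta_k\bar g|\le Ca_k\bar F$.
\item[(b)] Suppose that deleting any subject $i$ changes $\sum_kq_k\psi_k$ by at most $\mu w_i$, where $\mu>0$. If $\mu|\partial_1g|+|\partial_2g|+|\nabla^2g|\le F$, then $|\Delta_k\bar g-\psi_k\partial_1\bar g|\le Ca_k\bar F$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Two identities.} Put $D_i\bar g=\bar g_t(\omega,s)-\bar g_t(\omega-i,s)$. For $k\in i$,
\begin{equation}\label{eq:jump}
\Delta_k\bar g=D_i\bar g(\omega+k,s+\zeta_k)-D_i\bar g(\omega,s)+\bar g(\omega-i,s+\zeta_k)-\bar g(\omega-i,s).
\end{equation}
Run the process from $(t,\omega,s)$ with subject $i$ present, and follow $\bar g_{t'}(\omega_{t'}-i,S_{t'})$. It starts at $\bar g_t(\omega-i,s)$ and ends at $g(S_\tau)$. Dynkin's formula and the backward equation at $\omega-i$ give
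\begin{equation}\label{eq:duhamel}
D_i\bar g=\E_\varphi\Big[\int_t^\tau\sigma_i(t',\omega_{t'},S_{t'})\d t'\ \Big|\ \omega_t=\omega,\ S_t=s\Big],
\end{equation}
where
\begin{align*}
\sigma_i={}&\sum_{k\in i}q_k\{\bar g(\omega-i,s+\zeta_k)-\bar g(\omega-i,s)\}\\
&+\sum_{k\notin i}q_k\{\bar g(\omega-i+k,s+\zeta_k)-\bar g(\omega-i+k,s+\tilde\zeta_k)\}
+\sum_{k\notin i}(q_k-\tilde q_k)\,\Delta_k\bar g(\omega-i,s).
\end{align*}
By the definition of the norm,
\begin{equation}\label{eq:weights}
\sum_{k\in i}q_k|\zeta_k|+\sum_{k\notin i}q_k|\zeta_k-\tilde\zeta_k|\le Cw_i,\qquad
\sum_{k\notin i}|q_k-\tilde q_k|\le C\delta_0w_i .
\end{equation}

\textbf{Proof of (a).} Suppose first that $|D_i\bar F|\le\bar F/4$ on $[t_0,\tau]$, for all $i,\omega,s$. On this interval, the values of $\bar F$ at all the arguments appearing in \eqref{eq:jump} and in $\sigma_i$ are comparable with $\bar F(\omega,s)$. So the $\Q_F$-intensities are at least $c\lambda_k$. Since subject $i$ has at most $K$ events,
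\[
b_i(t,\omega,s):=\E_F\Big[\int_t^\tau w_i\d t'\ \Big|\ \omega_t=\omega,\ S_t=s\Big]\le C .
\]
Let $|\nabla g|\le F$, so that $|\nabla\bar g|\le\bar F$. Let $B$ be the supremum of $|D_i\bar g|/\bar F$ over all $i,\omega,s$ and $t\ge t_0$. It is finite because the total number of events is bounded. By \eqref{eq:jump}, $|\Delta_k\bar g|\le C(1+B)\bar F$. By \eqref{eq:weights}, therefore,
\begin{equation}\label{eq:source}
|\sigma_i|\le C(1+\delta_0B)\,w_i\bar F .
\end{equation}
As $\bar F$ is proportional to the density process of $\Q_F$, \eqref{eq:duhamel} gives $|D_i\bar g|\le C(1+\delta_0B)b_i\bar F$. For small $\delta_0$ this forces $B\le C$, and hence
\begin{equation}\label{eq:D}
|D_i\bar g|\le Cb_i\bar F .
\end{equation}

Taking $g=F/\delta_0$ improves the supposition to $|D_i\bar F|\le C\delta_0\bar F\le\bar F/8$. Now $D_i\bar F=0$ at $\tau$. Also, by Condition~\ref{cond}(b) and (c), $\log\bar F$ is continuous in $t$ uniformly in $(\omega,s)$. So the supposition extends to all of $[0,\tau]$.

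For $k\in i$ put $a_k=y_k+b_i(t,\omega,s)+b_i(t,\omega+k,s+\zeta_k)$. Then \eqref{eq:jump} and \eqref{eq:D} give (a). Applied to $F/\delta_0$, (a) gives the bounds on the intensities.

\textbf{Proof of (b).} Apply \eqref{eq:D} to $\partial_1g$ and $\partial_2g$, and use $|\nabla^2\bar g|\le\bar F$. It follows that the values of $\nabla\bar g$ at all the arguments in \eqref{eq:jump} and $\sigma_i$ differ by $O(\bar F)$. Define $B$ as before; it is finite because $\mu>0$. By \eqref{eq:jump}, $\Delta_k\bar g=\zeta_k'\nabla\bar g+O((1+B)\bar F)$. Expanding the three sums in $\sigma_i$ and using \eqref{eq:weights},
\[
\sigma_i=\Big(\sum_kq_k\zeta_k-\sum_{k\notin i}\tilde q_k\tilde\zeta_k\Big)'\nabla\bar g+O\big((1+\delta_0B)w_i\bar F\big).
\]
The two coordinates of the bracket are bounded by $\mu w_i$ and $Cw_i$, while $\mu|\partial_1\bar g|+|\partial_2\bar g|\le\bar F$. Thus \eqref{eq:source} holds again, and so does \eqref{eq:D}. Inserting \eqref{eq:D} into \eqref{eq:jump} proves (b).

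\textbf{Proof of \eqref{eq:hardy}.} Let $B_i=\int_0^\tau w_i\d t$. Along the process, $b_i$ is dominated by the martingale $\E_F[B_i\mid\mathcal F_t]$. At an event of subject $i$, $a_k-y_k$ is the sum of the values of $b_i$ just before and just after it. Doob's inequality gives
\[
\E_F\int_0^\tau\sum_{k\in i}\lambda_k(a_k-y_k)^2\d t\le2\,\E_F\sum_{e\in i}(a_e-y_e)^2\le32K\,\E_FB_i^2 .
\]
Next, $B_i$ is at most twice the $\Q_F$-compensator of $\sum_{e\in i}y_e$. This sum has second moment at most $K\E_F\sum_{e\in i}y_e^2$, and its martingale part has second moment $\E_F\sum_{e\in i}y_e^2$. Hence $\sum_i\E_FB_i^2\le C\E_F\sum_ey_e^2\le C\E_FA$.
\end{proof}

\subsection*{Concentration and local normal approximation}

\begin{lemma}\label{lem:conc}
There is $\delta_1\in(0,\delta_0]$ such that the following holds. Let $\varphi$ be balanced with $\|\varphi\|\le\delta_1$, let $F$ be $\delta$-flat with $\delta\le\delta_1$, and let $\chi$ be any mark with $\|\chi\|\le1$. Then
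\begin{itemize}
\item[(a)] $\E_FA\le Cm$;
\item[(b)] $\log\E_\varphi\exp\{\eta(\su\chi-\E_\varphi\su\chi)\}\le Cm\eta^2$ for $|\eta|\le\delta_1$;
\item[(c)] $|\E_F\su\chi-\E\su\chi|\le C(\delta+\|\varphi\|)m$.
\end{itemize}
\end{lemma}

\begin{proof}
The relative entropy of a law with intensities $q_k^\circ$, with respect to one with intensities $q_k$, is at most $\E^\circ\int\sum_k(q_k^\circ-q_k)^2/q_k\d t$. So Lemma~\ref{lem:delete}(a) with $g=F/\delta$, and \eqref{eq:hardy}, give
\begin{equation}\label{eq:KL}
\KL(\Q_F\,\|\,\P_\varphi)\le C\delta^2\E_FA,\qquad \KL(\Q_F\,\|\,\P)\le C(\delta+\|\varphi\|)^2\E_FA .
\end{equation}

The mark $\chi_0=|\xi|^2/(4p)$ has norm at most one, and $\E_FA\le8p\,\E_F\su{\chi_0}$ for all these measures. Let $\Psi(\eta)=\log\E e^{\eta\su{\chi_0}}$. With $\varphi=0$ and $F=e^{\eta\su{\chi_0}}$, \eqref{eq:KL} reads $\eta\Psi'-\Psi\le C_1\eta^2\Psi'$. Hence $\Psi(\eta)(1-C_1\eta)/\eta$ is nonincreasing for small $\eta>0$. As $\Psi'(0)\le m$, we get $\Psi(\eta_0)\le2\eta_0m$ for a fixed $\eta_0>0$.

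For general $\varphi$ and $F$, the entropy inequality
\[
\eta_0\E_F\su{\chi_0}\le\Psi(\eta_0)+\KL(\Q_F\,\|\,\P)
\]
now gives $\E_FA\le Cm+C\delta_1^2\E_FA$. This proves (a) for small $\delta_1$.

For (b), let $\Psi(\eta)=\log\E_\varphi e^{\eta\su\chi}$. By \eqref{eq:KL} and (a), $(\Psi/\eta)'\le Cm$, and we integrate. For (c), apply the entropy inequality to $\pm\eta(\su\chi-\E\su\chi)$ with $\eta=(\delta+\|\varphi\|)/2$, and use (b) under $\P$, \eqref{eq:KL} and (a).
\end{proof}

\begin{lemma}\label{lem:stein}
Let $\varphi\ne0$ be balanced, and put $z^2=\E_\varphi\su{\varphi^2}$ and $T=(\su\varphi-\E_\varphi\su\varphi)/z$. Suppose that $z^2\ge c_0m\|\varphi\|^2$ and that $\|\varphi\|$ is sufficiently small. Then
\begin{equation}\label{eq:L1}
\E_\varphi[e^{-zT};\,T\ge0]=e^{z^2/2}\bar\Phi(z)+O(m^{-1/2}).
\end{equation}
Moreover, if $\|\chi\|\le1$ and $N=(\su\chi-\E_\varphi\su\chi)/\sqrt m$, then
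\begin{equation}\label{eq:L2}
\E_\varphi[e^{\eta N};\,|T-a|\le m^{-1/2}]\le Cm^{-1/2}e^{C\eta^2},\qquad a\in\R,\quad|\eta|\le c\sqrt m .
\end{equation}
In this lemma the constants may also depend on $c_0$.
\end{lemma}

\begin{proof}
Let $\psi=\varphi/\|\varphi\|$ and $\sigma=z/\|\varphi\|$, so that $c_0m\le\sigma^2\le Cm$. Since $\varphi$ is balanced, $\sum_kq_k\psi_k=\sum_k\lambda_k\upsilon_k$, where the mark $\upsilon=(\varphi e^\varphi-e^\varphi+1)/\|\varphi\|$ has norm at most $C\|\varphi\|$. So Lemma~\ref{lem:delete}(b) applies with $\mu=C\|\varphi\|$. Put
\[
M=\su\psi-\int_0^\tau\sum_kq_k\psi_k\d t,\qquad\Gamma=\int_0^\tau\sum_kq_k\psi_k^2\d t .
\]
Martingale covariation gives $\E_\varphi[Mg(S_\tau)]=\E_\varphi\int\sum_kq_k\psi_k\Delta_k\bar g\d t$. Let $g$ be as in Lemma~\ref{lem:delete}(b), with $F$ $\delta_1$-flat. Since $\partial_1\bar g$ and $\bar F$ are martingales along the process, \eqref{eq:hardy} and Lemma~\ref{lem:conc}(a) yield the Stein identity
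\begin{equation}\label{eq:stein}
\big|\E_\varphi[Mg]-\E_\varphi[\Gamma\,\partial_1g]\big|\le Cm\,\E_\varphi F .
\end{equation}

\textbf{Proof of \eqref{eq:L2}.} Fix a small $\delta\le\delta_1/2$, and let $\|\varphi\|\le\delta$ and $|\eta|\le\delta\sqrt m$. Take $g=f_0(\sigma(T-a))e^{\eta N}$, where $f_0(x)=\int_{-\infty}^xe^{-\delta|x'|}\d x'\le2/\delta$. Then $F_1=\partial_1g=e^{-\delta\sigma|T-a|+\eta N}$ is $2\delta$-flat, and we may use
\[
F=C\delta F_1+C|\eta|\delta^{-1}m^{-1/2}e^{\eta N}.
\]
By Lemma~\ref{lem:conc}(c), $\E_{F_1}\Gamma\ge\frac14\E_{F_1}\su{\psi^2}\ge c_0m/8$ if $\delta$ is small. Also $|\E_\varphi[Mg]|\le2\delta^{-1}\sigma e^{C\eta^2}$, by Cauchy--Schwarz and Lemma~\ref{lem:conc}(b). So \eqref{eq:stein} gives
\[
(c_0/8-C\delta)\,m\,\E_\varphi F_1\le C\delta^{-1}\sqrt m\,(1+|\eta|)e^{C\eta^2}.
\]
Fixing $\delta$ small enough proves \eqref{eq:L2}. Taking $\eta=0$ and summing over intervals, we also get
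\begin{equation}\label{eq:anti}
\E_\varphi e^{-x|T|}\le C/(1+x),\qquad0\le x\le\sigma .
\end{equation}

\textbf{Proof of \eqref{eq:L1}.} Put $z_1=\delta\sigma\ge z$. Let $f_1(x)=e^{-zx}$ for $x\ge0$ and $f_1(x)=e^{z_1x}$ for $x<0$. Its standard normal mean $\bar f_1$ is at most $C/(1+z)$. By \eqref{eq:anti}, it suffices to prove $\E_\varphi f_1(T)=\bar f_1+O(m^{-1/2})$.

The Mills ratio $R(x)=\int_0^\infty e^{-xs-s^2/2}\d s$ and its first two derivatives are $O(1/(1+x))$ for $x\ge0$. The bounded solution of $f'-xf=f_1-\bar f_1$ is continuously differentiable and equals
\[
f(x)=\bar f_1R(x)-e^{-zx}R(x+z)\quad(x\ge0),\qquad f(x)=e^{z_1x}R(z_1-x)-\bar f_1R(-x)\quad(x\le0).
\]
Therefore $|f|\le C/(1+z)$, $|f'|\le C$, and
\[
z|f'(x)|+|f''(x)|\le C\{1+(1+z)e^{-z|x|}+z_1e^{-z_1|x|}\}.
\]
Since $\mu=Cz/\sigma$, we may apply \eqref{eq:stein} to $g=f(T)$, taking for $F$ the last right side at $x=T$, multiplied by $C\sigma^{-2}$. This $F$ is $\delta$-flat, and $\E_\varphi F\le C/m$ by \eqref{eq:anti}. Thus
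\[
\E_\varphi[\sigma^{-1}Mf(T)]=\E_\varphi[\sigma^{-2}\Gamma f'(T)]+O(m^{-1/2}).
\]

For any mark $\chi$, both $\su\chi$ and its martingale part have standard deviation at most $C\|\chi\|\sqrt m$, by Lemma~\ref{lem:conc}. The same then holds for its compensator. Now $\Gamma$ is the compensator of $\su{\psi^2}$ and has mean $\sigma^2$, and $\sigma T-M$ is the centred compensator of $\su{\upsilon e^{-\varphi}}$. Hence
\[
\E_\varphi|\sigma^{-2}\Gamma-1|\le Cm^{-1/2},\qquad\E_\varphi|T-\sigma^{-1}M|\le Czm^{-1/2}.
\]
With the bounds on $f$ and $f'$, this gives $\E_\varphi[f'(T)-Tf(T)]=O(m^{-1/2})$, as required.
\end{proof}

The next lemma disposes of quadratic remainders, both for the data and for the bootstrap.

\begin{lemma}\label{lem:rem}
Under a probability $\Q$, let $N_\kappa$ be random variables indexed by multi-indices of dimension at most $2p$, with at most $2p$ variables for each index. Suppose that $\E_\Q e^{\eta N_\kappa}\le e^{C\eta^2}$ for $|\eta|\le c\sqrt m$. Put $\Xi=\sup2^{-|\kappa|}|N_\kappa|$. Then
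\begin{equation}\label{eq:bad}
\Q(\Xi>\delta\sqrt m)\le Ce^{-c\delta^2m},\qquad0<\delta\le1 .
\end{equation}
Suppose also that $T$ and each $N_\kappa$ satisfy \eqref{eq:L1} and \eqref{eq:L2} under $\Q$, with $z\ge0$ and $z/\sqrt m$ sufficiently small. Let $\{\Xi\le\delta\sqrt m\}\subset\G\subset\{\Xi\le\sqrt m\}$, and let the event $\mathcal B$ coincide with $\{T\ge0\}$ on $\G\cap\{|T|>C\Xi^2/\sqrt m\}$. Then
\[
\E_\Q[e^{-zT};\,\mathcal B\cap\G]=e^{z^2/2}\bar\Phi(z)+O(m^{-1/2}+e^{-c\delta^2m}).
\]
\end{lemma}

\begin{proof}
For $1\le j\le m$, Chernoff's bound with $\eta=\pm c\sqrt j$ gives $\Q(|N_\kappa|>2^{|\kappa|}\sqrt j)\le2\exp(-c2^{|\kappa|}j)$. Summing over $\kappa$ proves \eqref{eq:bad}. In the same way, \eqref{eq:L2} gives
\[
\Q(|T-a|\le m^{-1/2},\ \Xi^2\ge j)\le Cm^{-1/2}e^{-cj},\qquad0\le j\le m .
\]
Split according to $j\le\Xi^2<j+1$. The expectation in the lemma then differs from $\E_\Q[e^{-zT};T\ge0]$ by at most
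\[
\Q(\G^c)+\sum_{0\le j\le m}e^{Cz(j+1)/\sqrt m}\,C(j+1)m^{-1/2}e^{-cj},
\]
and the sum is $O(m^{-1/2})$.
\end{proof}

\subsection*{Proofs of the main results}

We use repeatedly that $e^{x^2/2}\bar\Phi(x)$ is of exact order $1/(1+x)$ for $x\ge0$, and that it changes by a factor $1+O(\varepsilon)$ when $x$ does.

\begin{proof}[Proof of Theorem~\ref{thm:root}]
We may assume that $m$ is large. Change coordinates so that $\I=m\,\Id$ and $v$ is a positive multiple of $e_1$. Then $\|w\|_X\le|w|$, and \eqref{eq:norm} holds. Steps 1--3 treat both families in \eqref{eq:fam}.

\textbf{Step 1: the signed root is a smooth functional.} Let $\ell(u,\gamma)=\su{\varphi(u,\gamma)}/m$. It lies in the space of power series that vanish at $u=0$, with the norm $\|\ell\|=\sup_\kappa|\ell_\kappa|/(2C_0)^{|\kappa|}$. This norm controls each derivative on a fixed neighbourhood of the origin. By Lemma~\ref{lem:marks}, $\|\E\ell\|\le C$ and
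\[
\E\ell(u,\gamma)=-\tfrac12|u|^2-u'b+\text{terms of degree at least three}.
\]
For a small constant $\delta$, let $\G$ be the event that $\|\ell-\E\ell\|\le\delta$ for both families. By Lemma~\ref{lem:conc}(b) and \eqref{eq:bad}, $\P(\G^c)\le Ce^{-cm}$.

Write $u=\rho d$ with $\rho\in\R$ and $d=(1,\nu)$. Consider the following equations in $(\rho,\nu,\gamma)$:
\begin{equation}\label{eq:saddle}
\partial_u\ell(\rho d,\gamma)=0,\qquad\rho^{-1}\partial_\gamma\ell(\rho d,\gamma)=0 .
\end{equation}
The second left side extends smoothly to $\rho=0$ because $\ell(0,\gamma)=0$. For $\ell=\E\ell$ the origin is a solution. The Jacobian there, in the variables $(\rho,\gamma)$ and $\nu$, is bounded and block triangular with diagonal blocks $-\Id$. By the implicit function theorem, for $\|\ell-\E\ell\|\le\delta$ there is a unique solution in a fixed neighbourhood of the origin. It is $O(\delta)$ and has two bounded derivatives in $\ell$.

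Whenever $\partial_u\ell(u,\gamma)=0$, integration by parts gives
\begin{equation}\label{eq:taylor}
\ell(u,\gamma)=-\int_0^1s\,u'\partial_u^2\ell(su,\gamma)\,u\d s .
\end{equation}
At the solution of \eqref{eq:saddle}, this is $\rho^2$ times a smooth factor $\frac12+O(\delta)$. So the functional
\[
\mathcal R(\ell)=\operatorname{sign}(\rho)\sqrt{2\ell(\rho d,\gamma)}
\]
has two bounded derivatives. By stationarity, $\mathcal R(\ell)\,D\mathcal R(\ell)[\ell_1]=\ell_1(\rho d,\gamma)$ for every direction $\ell_1$.

\textbf{Step 2: choice of the tilt.} Let $\P_u=\P_{\varphi(u,0)}$ and $\ell_u=\E_u\ell$. By Lemma~\ref{lem:conc}(c), $\|\ell_u-\E\ell\|\le C|u|$. Differentiating $\E e^{\su{\varphi(u,0)}}=1$ shows that the gradient of $\ell_u(\cdot,0)$ vanishes at $u$. Using \eqref{eq:taylor} for the first relation, we get
\[
\ell_u(u,0)=\tfrac12|u|^2\{1+O(|u|)\},\qquad-\partial_\gamma\ell_u(u,0)=(u_2,\dots,u_p)+O(|u|^2).
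\]
Let $0<x\le c\sqrt m$ and $\varepsilon=x/\sqrt m$. On the ball $|u-\varepsilon e_1|\le\varepsilon^{3/2}$, the continuous map
$\Theta(u)=(\sqrt{2\ell_u(u,0)},-\partial_\gamma\ell_u(u,0))$ equals $u+O(\varepsilon^2)$. Brouwer's theorem, applied to $u-\Theta(u)+\varepsilon e_1$, gives $u=\varepsilon e_1+O(\varepsilon^2)$ with $\Theta(u)=\varepsilon e_1$.

For this $u$, the point $(u,0)$ is the solution of \eqref{eq:saddle} for $\ell_u$, and $\mathcal R(\ell_u)=\varepsilon$.

\textbf{Step 3: the tail.} Let $\varphi=\varphi(u,0)$. Then $\|\varphi\|\le C|u|$ and $\varphi^2=(u'\xi)^2+O(|u|^3y^2)$. By Lemma~\ref{lem:conc}(a) and (c),
\[
z^2=\E_u\su{\varphi^2}=x^2\{1+O(\varepsilon)\}.
\]
So Lemma~\ref{lem:stein} applies, with $c_0$ depending only on $p$ and $K$. Since $\E_u\su\varphi=x^2/2$, we have $\mathrm d\P/\mathrm d\P_u=\exp(-x^2/2-zT)$.

Let $\Xi$ be the larger value of $\sqrt m\|\ell-\E_u\ell\|$ over the two families. For small $c$, $\{\Xi\le\delta\sqrt m/2\}\subset\G\subset\{\Xi\le\sqrt m\}$. Expanding $\mathcal R$ at $\ell_u$ gives, on $\G$,
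\[
\sqrt m\,\mathcal R(\ell)=x+(z/x)\,T+O(\Xi^2/\sqrt m).
\]
Lemma~\ref{lem:rem} now yields
\begin{equation}\label{eq:tail}
\P(\sqrt m\,\mathcal R(\ell)\ge x,\ \G)=e^{-x^2/2}\{e^{z^2/2}\bar\Phi(z)+O(m^{-1/2})\}
=\bar\Phi(x)\Big\{1+O\Big(\frac{1+x}{\sqrt m}\Big)\Big\}.
\end{equation}
Reversing the first axis gives the same for the lower tail. By complementation and continuity, the probability in \eqref{eq:tail} is $\bar\Phi(x)+O(m^{-1/2})$ for $x\le0$. For small $c$ we also have $\P(\G^c)\le C\bar\Phi(x)/\sqrt m$ whenever $x\le c\sqrt m$.

\textbf{Step 4: the three statistics.} For the first family, $m\ell=\log\PL(\beta_0+b+u)-\log\PL(\beta_0+b)$. On $\G$, $\log\PL$ is strictly concave, so \eqref{eq:saddle} says that $\tilde\beta=\beta_0+b$ and $\hat\beta=\tilde\beta+\rho d$. Thus $r=\sqrt m\,\mathcal R(\ell)$ on $\G$. This proves \eqref{eq:root} and the uniform bound for $r$.

Let $J$ be the average of $I/m$ over the segment from $\tilde\beta$ to $\hat\beta$. On this segment $I/m=J+O(|\rho|)$. Moreover, $U(\tilde\beta)=m\rho Jd$ is a multiple of $e_1$. Hence $r$, $r_W$ and $r_S$ all equal $\rho\,(m/e_1'J^{-1}e_1)^{1/2}\{1+O(|\rho|)\}$. So on $\G$ both $r_W$ and $r_S$ equal $r\{1+O(|r|/\sqrt m)\}$, with a factor in $[\frac12,2]$. Since $x^2e^{-x^2/8}$ is bounded, their uniform bounds follow from that for $r$.
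\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
The range of $\alpha$ is empty unless $m$ is large. Keep the notation above and fix data in $\G$. Then $\hat\beta$ exists and $\sum_ey_e^2\le Cm$. Let $u=\rho d$ and $b=(0,\gamma)$ solve \eqref{eq:saddle} for the second family, and put $r_D=\sqrt m\,\mathcal R(\ell)$. Thus $|r_D|\le C\delta\sqrt m$. We first show that
\begin{equation}\label{eq:match}
\bar\Phi^{-1}\big(\P^*(v'\hat\beta^*\le\theta_0)\big)=r_D+O(m^{-1/2}).
\end{equation}

Let $\beta_1=\beta_0+b$. Under $\Q^*$, let the $W_e$ be independent exponential variables with means $\mu_e=1/\{1+u'\xi_e(\beta_1)\}$. The equations \eqref{eq:saddle} say that $U^*(\beta_1)$ has $\Q^*$-mean zero, and that
\[
Jd\ \text{ is a multiple of }e_1,\qquad\text{where }J=m^{-1}\sum_e\mu_eV_e(\beta_1)=\Id+O(\delta).
\]
Put
\[
\sigma^2=\sum_e\mu_e^2\{d'\xi_e(\beta_1)\}^2=-m\,d'\partial_u^2\ell(u,\gamma)\,d,\qquad
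T=-\frac{d'U^*(\beta_1)}{\sigma},\qquad z=\rho\sigma .
\]
Then $\sigma^2=m\{1+O(\delta)\}$, and \eqref{eq:taylor} gives $z=r_D\{1+O(|r_D|/\sqrt m)\}$. Dividing the exponential densities gives exactly
\[
\mathrm d\P^*/\mathrm d\Q^*=\exp(-r_D^2/2-zT).
\]

Let $\xi_\kappa$ run over the coordinates of the Taylor coefficients of $\xi(\beta)$ at $\beta_0$. By Lemma~\ref{lem:marks}, there is $C_2$ such that $|\xi_\kappa|\le C_2^{|\kappa|+1}y$, with $y^2$ in place of $y$ if $|\kappa|\ge1$. Define
\[
N_\kappa=\frac{\sum_e(W_e-\mu_e)\xi_{\kappa,e}}{C_2^{|\kappa|+1}\sqrt m},
\]
and define $\Xi$ as in Lemma~\ref{lem:rem}. For $|\eta|\le c\sqrt m$ we have $\E_{\Q^*}e^{\eta N_\kappa}\le e^{C\eta^2}$. After a further tilt by $e^{\eta N_\kappa}$, the weights are still independent and exponential, with means in $[\frac12,2]$. The classical Berry--Esseen theorem applies to $T$ with error $C/\sqrt m$, under $\Q^*$ and under each such tilt. This gives \eqref{eq:L1} and \eqref{eq:L2} for $T$ and for $-T$, with $|z|$ in place of $z$.

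The function $\E_{\Q^*}U^*/m$ vanishes at $\beta_1$, has derivative $-J$ there, and has bounded second derivatives near $\beta_0$. It differs from $U^*/m$ by $O(\Xi/\sqrt m)$, together with its first two derivatives. Let $\G^*=\{\Xi\le\delta_*\sqrt m\}$ for a small constant $\delta_*$ that does not depend on $\delta$. On $\G^*$, the unique root of $U^*$ is
\[
\hat\beta^*=\beta_1+J^{-1}U^*(\beta_1)/m+O(\Xi^2/m).
\]
Since $J^{-1}e_1=\{1+O(\delta)\}d$ and $v'\beta_1=\theta_0$, the events $\{v'\hat\beta^*\le\theta_0\}$ and $\{T\ge0\}$ coincide on $\G^*\cap\{|T|>C\Xi^2/\sqrt m\}$.

As $|\mu_e-1|\le C\delta y_e$, centring the weights at one changes $\Xi$ by $O(\delta\sqrt m)$. Choose $\delta$ small relative to $\delta_*$. Then \eqref{eq:bad} under $\P^*$ gives
\[
\P^*(\G^{*c})\le Ce^{-c\delta_*^2m}\le C\bar\Phi(|r_D|)/\sqrt m .
\]
For $r_D\ge0$, Lemma~\ref{lem:rem} therefore shows that
\[
\P^*(v'\hat\beta^*\le\theta_0)=\bar\Phi(r_D)\Big\{1+O\Big(\frac{1+r_D}{\sqrt m}\Big)\Big\},
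\]
with a constant that does not depend on $\delta$. For $r_D<0$, the same formula with $|r_D|$ holds for the complementary event, by applying the lemma to $-T$. The relative error is at most $\frac12$ for small $\delta$ and large $m$. The normal hazard rate is of order $1+|x|$ for $x\ge-1$, so \eqref{eq:match} follows.

Finally, $\theta_0<q_\alpha$ means that $\P^*(v'\hat\beta^*\le\theta_0)<\alpha$. Let $x_\alpha=\bar\Phi^{-1}(\alpha)\le\sqrt{2\log(1/\alpha)}$. On $\G$, this event lies between the two events $\{r_D\ge x_\alpha\pm C/\sqrt m\}$. Now apply \eqref{eq:tail} and the remarks following it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Step 1: the information is rarely overestimated.} We claim that
\begin{equation}\label{eq:over}
\P(\hat m\ge M)\le Ce^{-cM}\qquad\text{for every }M>\max(4m,1).
\end{equation}
By John's ellipsoid theorem there is a positive definite $G$ with $\|w\|_X^2\le w'Gw\le p\|w\|_X^2$. Choose coordinates in which $\I+MG=M\,\Id$. Then $\|w\|_X\le|w|$, and \eqref{eq:norm} holds with $M$ in place of $m$. Let $\delta$ be a small constant. By Lemma~\ref{lem:conc}(b), outside an event of probability $Ce^{-cM}$,
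\[
|U(\beta_0)|\le\delta M,\qquad\|I(\beta_0)-\I\|_{\rm op}\le\delta M .
\]
Suppose that these bounds hold and that $\hat m\ge M$. We derive a contradiction.

Since $\pi_k(\beta+w)\ge e^{-\|w\|_X}\pi_k(\beta)$, we have $I(\beta+w)\succeq e^{-\|w\|_X}I(\beta)$ for all $\beta$ and $w$. Take $w=\hat\beta-\beta_0$, and suppose that $\|w\|_X\ge1$. We have $w'I(\beta_0)w+p\,w'I(\hat\beta)w\ge(1-\delta)M|w|^2$. Comparing the information on the segment with its value at either end gives
\[
\delta M|w|\ge w'U(\beta_0)=\int_0^1w'I(\beta_0+sw)w\d s\ge\frac{1-e^{-1}}{\|w\|_X}\cdot\frac{(1-\delta)M|w|^2}{p+1}.
\]
This is impossible for small $\delta$. So $\|\hat\beta-\beta_0\|_X<1$ and $I(\beta_0)\succeq I(\hat\beta)/e$. For every $w$ it follows that
\[
M\|w\|_X^2/e\le w'I(\beta_0)w\le(1+\delta)\,w'\I w+\delta pM\|w\|_X^2 .
\]
For small $\delta$ this gives $m\ge M/4$, the desired contradiction.

\textbf{Step 2: the level.} Put $L=\log(1/\alpha)$ and $\varepsilon=\sqrt{L/m}$. By Theorem~\ref{thm:boot}, there is $C_3$ such that the relative error is at most $C_3\varepsilon$ at all levels in $[\alpha/2,\alpha]$, provided $\varepsilon\le\varepsilon_0$. Choose $\varepsilon_0$ so small that $(C_3+1)\varepsilon_0\le\frac12$, and that \eqref{eq:over} gives $\P(\hat m\ge5m)\le\alpha\varepsilon$ whenever $\varepsilon\le\varepsilon_0$. Let $C_*\ge\sqrt5(C_3+1)$.

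If $\varepsilon\le\varepsilon_0$, then $\hat\alpha\le\alpha\{1-(C_3+1)\varepsilon\}$ on $\{\hat m<5m\}$. Hence
\[
\P(\theta_0<q_{\hat\alpha})\le\alpha\{1-(C_3+1)\varepsilon\}(1+C_3\varepsilon)+\alpha\varepsilon\le\alpha .
\]
If $\varepsilon>\varepsilon_0$, then $m<L/\varepsilon_0^2$. An error requires $\hat\alpha>0$, that is, $\hat m>C_*^2L$. For large $C_*$, \eqref{eq:over} bounds the probability of this by $Ce^{-cC_*^2L}\le\alpha$.

The lower bound is trivial unless $\varepsilon$ is small. In that case $\P(\G^c)\le\alpha\varepsilon$. On $\G$ we have $I(\hat\beta)\succeq\I/2$, so $\hat m\ge m/2$. Apply Theorem~\ref{thm:boot} at the level $\alpha(1-\sqrt2C_*\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\Psi$ be the cumulant generating function of $W_e$. In the pair design, given $B=bn$,
\[
U^*(\beta_0)=(1-q)\sum_{e\le B}W_e-q\sum_{B<e\le n}W_e .
\]
Put
\[
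J_q(b)=\sup_{s\ge0}\{-b\,\Psi(-s(1-q))-(1-b)\Psi(sq)\}.
\]
This function is convex, vanishes at $q$ and is positive beyond $q$. Fix $y>1$ close to one. The bootstrap $p$-value is at most $e^{-nJ_q(b)}$ for every $b$. It equals $e^{-nJ_q(b)+o(n)}$ uniformly for $q\le b\le qy$ by Cram\'er's theorem, and it is bounded away from zero for $b\le q$ by the Berry--Esseen theorem.

At the level $\alpha=e^{-nJ_q(qy)}$ the test therefore has the asymptotic threshold $b=qy$. It rejects with probability $\exp\{-n\KL(qy\,\|\,q)+o(n)\}$, where $\KL$ is the Bernoulli relative entropy.

As $q\to0$,
\[
J_q(qy)/q\to J(y)=\sup_{s\ge0}\{-y\Psi(-s)-s\},
\]
and $J(y)\to0$ as $y\downarrow1$. Since $m\sim nq(1-q)$, for $y$ close to one and small $q$ the bound \eqref{eq:main} applies with right side at most $\frac12$. This forces $J_q(qy)=\KL(qy\,\|\,q)$. Letting $q\to0$ gives $J(y)=y\log y-y+1$.

Differentiating in $y$, the maximizer $s$ satisfies $-\Psi(-s)=\log y$, and hence $s=y-1$. So $\Psi(-s)=-\log(1+s)$ for all small $s>0$. By analyticity, this identifies the standard exponential law.
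\end{proof}

\end{document}
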